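\documentclass[runningheads]{llncs}
\usepackage{amsmath,amsfonts}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dir}{dir}
\DeclareMathOperator{\child}{child}

\begin{document}
\title{A Short Complexity Proof for a Fast Directional Matrix-Vector
Multiplication}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Complexity Proof for a Fast Directional Method}
\institute{}
\maketitle

\begin{abstract}
We give a short proof of the complexity theorem of Of and Watschinger for a
directional multi-level summation of the Helmholtz kernel. One lattice count
covers all frequency levels and both farfield and nearfield blocks, and two
of the original hypotheses are no longer needed. The remaining ones bound the
leaf size, the tree depth, the number of directional levels, and the number
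of leaves with oversized nearfield blocks. Under these hypotheses the cost is
$\mathcal{O}(N+(\kappa q_0)^3\log N)$ for a fixed interpolation degree,
$N$ points, wave number $\kappa$, and root boxes of bounded aspect ratio and
diameter at most $q_0$.
\keywords{Helmholtz \and Fast multipole method \and Complexity.}
\end{abstract}

\section{Introduction}
This paper concerns the cost of multiplying a vector by the dense matrix
$A\in\mathbb{C}^{N_T\times N_S}$ given by
\begin{equation*}
 A[j,k]=f(x_j,y_k),\qquad f(x,y)=\frac{\exp(i\kappa|x-y|)}{4\pi|x-y|},
\end{equation*}
for target points $x_j\in\mathbb{R}^3$, source points $y_k\in\mathbb{R}^3$
and a wave number $\kappa>0$. With $N=\max\{N_T,N_S\}$, a direct evaluation
takes up to order $N^2$ operations.

Directional methods lower this cost by factoring a plane wave out of $f$ and
approximating what remains. They go back to \cite{brandt,engquist} and were
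combined with interpolation in \cite{messner,boermmelenk} and with cross
approximation in \cite{bebendorf}. A detailed complexity analysis for
surfaces is given in \cite{boerm}. For two point sets in a volume, Of and
Watschinger \cite[Thm.~5]{ow} prove the bound $\mathcal{O}(N\log N)$, and
$\mathcal{O}(N)$ for slightly smaller wave numbers, under assumptions
recalled in Sect.~\ref{sec:analysis}. Their proof consists of three
estimates. The count of transfer matrices is split at the last directional
level. The count of coupling matrices uses a second threshold level, a volume
comparison on either side of it, and three cases in the summation. The
nearfield is counted separately, with the help of an assumed bound on the
number of neighbors of a leaf.

Here we prove the same theorem without splitting at any level and without a
separate count of nearfield blocks. Apart from nearfield blocks in a bounded
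number of rows and columns of $A$, every matrix in the algorithm has bounded
size. So admissible and inadmissible blocks can be counted together, and we
do this one coordinate at a time on the lattice of box midpoints. The assumed
bound on the number of neighbors then plays no role. By counting on the
coarser of the two lattices we also avoid the assumption that the two root
boxes have comparable diameters.

Several ingredients are taken from earlier work. Controlling a block by its
inadmissible parent is the usual sparsity argument for hierarchical matrices
\cite{grasedyck}, adapted to directional methods in \cite[Lem.~8]{boerm}.
Bounds that add a low and a high frequency term occur in
\cite[Sect.~5]{boerm}, and the balance between the numbers of boxes and
directions on a level goes back to \cite{engquist}. The cost model and the
estimate for exceptional leaves follow \cite{ow}. None of these results is
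used without proof. We recall the method in Sect.~\ref{sec:method} and
analyze it in Sect.~\ref{sec:analysis}, where we also sharpen the bound of
\cite[Thm.~3]{ow} on the number of distinct coupling matrices for root boxes
that are translates of each other. Sect.~\ref{sec:examples} contains two
examples.

\section{The Fast Directional Method}\label{sec:method}
This section fixes the notation and states the algorithm of
\cite[Sect.~2]{ow}. Its accuracy is not our subject, see \cite{boermmelenk}.

\subsection{Box Cluster Trees}
Let the target and source points lie in half-open axis-parallel boxes $T$ and
$S$. The \emph{cluster tree} $\mathcal{T}_T$ has root $T$. A box with more
than $n_{\max}$ points is halved in each coordinate, and those of the eight
parts that contain a point are its children. The tree $\mathcal{T}_S$ is
built likewise. Thus each tree has at most $8^\ell$ boxes on level $\ell$,
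and a leaf contains at most $n_{\max}$ points. We write $\hat t$ for the set
of indices of the points in a box $t$, $m_t$ for its midpoint, $p$ for the
larger of the two depths, and
\begin{equation*}
 q_\ell:=2^{-\ell}\max\{\diam(T),\diam(S)\}.
\end{equation*}

\subsection{Partitioning of the Matrix}
A pair of boxes $t\in\mathcal{T}_T$, $s\in\mathcal{T}_S$ on level $\ell$ is
\emph{admissible} if
\begin{equation}\label{eq:adm}
 \max\{q_\ell,\kappa q_\ell^2\}\le\eta_2\dist(t,s),
\end{equation}
where $\eta_2>0$ is fixed. This combines the criteria (A1) and (A3) of
\cite{ow}. The \emph{block tree} $\mathcal{T}_{T\times S}$ has root $(T,S)$,
and its nodes are called \emph{blocks}. If a block $(t,s)$ is inadmissible
and neither $t$ nor $s$ is a leaf, its children are the pairs in
$\child(t)\times\child(s)$. Otherwise it has no children. We denote the sets
of admissible and inadmissible leaves by $\mathcal{L}^+_{T\times S}$ and
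$\mathcal{L}^-_{T\times S}$. The submatrices $A|_{\hat t\times\hat s}$ of all
leaves partition $A$. Those with $(t,s)\in\mathcal{L}^-_{T\times S}$ are the
\emph{nearfield matrices}, and for each of them $t$ or $s$ is a leaf of its
cluster tree.

\subsection{Directions and Kernel Approximation}
Fix an integer $\ell_{\mathrm{hf}}\ge-1$. For $\ell\le\ell_{\mathrm{hf}}$ we
cut each face of $[-1,1]^3$ into $4^{\ell_{\mathrm{hf}}-\ell}$ equal squares.
Their normalized midpoints form the set of \emph{directions} $D^{(\ell)}$,
and $\dir_{(\ell)}(w)$ is the direction of the square hit by the ray through
$w\neq0$, with ties broken in a fixed order. For $\ell>\ell_{\mathrm{hf}}$ we
set $D^{(\ell)}=\{0\}$ and $\dir_{(\ell)}=0$.

A block $(t,s)\in\mathcal{L}^+_{T\times S}$ on level $\ell$ has the direction
$\dir_{(\ell)}(m_t-m_s)$. For $c\in D^{(\ell)}$ we abbreviate
$c':=\dir_{(\ell+1)}(c)$. The set $\mathcal{D}(t)\subset D^{(\ell)}$ of
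directions needed by a box $t$ on level $\ell$ consists of the directions of
its blocks in $\mathcal{L}^+_{T\times S}$ and of all $c'$ for which $c$ is
needed by its parent.

Let $\xi_{t,\nu}$ and $L_{t,\nu}^{(m)}$, $\nu=1,\ldots,(m+1)^3$, be the
tensor Chebyshev nodes and Lagrange polynomials of degree $m$ on $t$. The
\emph{coupling}, \emph{interpolation} and \emph{transfer matrices} are
\begin{align*}
 A_{c,t\times s}[\nu,\mu]&:=
   \exp(-i\kappa\langle\xi_{t,\nu}-\xi_{s,\mu},c\rangle)\,
   f(\xi_{t,\nu},\xi_{s,\mu}),\\
 L_{t,c}[j,\nu]&:=\exp(i\kappa\langle x_j,c\rangle)\,L_{t,\nu}^{(m)}(x_j),
   &&j\in\hat t,\\
 E_{t',c}[\mu,\nu]&:=\exp(i\kappa\langle\xi_{t',\mu},c-c'\rangle)\,
   L_{t,\nu}^{(m)}(\xi_{t',\mu}),&&t'\in\child(t).
\end{align*}
The same definitions give $\mathcal{D}(s)$, $L_{s,c}$ and $E_{s',c}$ for
source boxes.

\subsection{Main Algorithm}
On an admissible leaf, $A|_{\hat t\times\hat s}$ is replaced by
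$L_{t,c}A_{c,t\times s}L_{s,c}^*$, and the outer factors are approximated
recursively by means of the transfer matrices. The result is
Alg.~\ref{alg:main}, a compact form of \cite[Alg.~4]{ow}.

\begin{algorithm}[ht]
\caption{Directional computation of $g\approx Av$}\label{alg:main}
\begin{algorithmic}[1]
\State \textbf{input}: $v$, the three trees, the degree $m$, the sets
  $\mathcal{D}(t)$ and $\mathcal{D}(s)$.
\State Set $g=0$ and $\tilde g_{t,c}=0$ for all $t\in\mathcal{T}_T$,
  $c\in\mathcal{D}(t)$.
\For{$s\in\mathcal{T}_S$, children before parents, and $c\in\mathcal{D}(s)$}
  \State If $s$ is a leaf, set $\tilde v_{s,c}=L_{s,c}^*v|_{\hat s}$.
  \State Otherwise set
    $\tilde v_{s,c}=\sum_{s'\in\child(s)}E_{s',c}^*\tilde v_{s',c'}$.
\EndFor
\For{$(t,s)\in\mathcal{L}^+_{T\times S}$}
  \State Add $A_{c,t\times s}\tilde v_{s,c}$ to $\tilde g_{t,c}$, where $c$
    is the direction of $(t,s)$.
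\EndFor
\For{$t\in\mathcal{T}_T$, parents before children, and $c\in\mathcal{D}(t)$}
  \State If $t$ is a leaf, add $L_{t,c}\tilde g_{t,c}$ to $g|_{\hat t}$.
  \State Otherwise add $E_{t',c}\tilde g_{t,c}$ to $\tilde g_{t',c'}$ for
    each $t'\in\child(t)$.
\EndFor
\For{$(t,s)\in\mathcal{L}^-_{T\times S}$}
  \State Add $A|_{\hat t\times\hat s}\,v|_{\hat s}$ to $g|_{\hat t}$.
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Complexity Analysis}\label{sec:analysis}
We count the blocks in Thm.~\ref{thm:blocks} and deduce the complexity of
Alg.~\ref{alg:main} in Thm.~\ref{thm:main}. These two proofs are the whole
argument, and Thm.~\ref{thm:stored} is a by-product. First we list the
assumptions.

Let $N\ge2$ and fix a constant $c_{\mathrm m}$. We call a leaf of a cluster
tree \emph{exceptional} if it forms a block in $\mathcal{L}^-_{T\times S}$
with a box that contains more than $c_{\mathrm m}n_{\max}$ points. For
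Thm.~\ref{thm:main} we assume, with nonnegative constants, that
\begin{gather}
 n_{\max}\le c_{\max}(m+1)^3,\label{eq:leaf}\\
 p\le\log_8(N)+c_{\mathrm{ad}},\label{eq:depth}\\
 \ell_{\mathrm{hf}}+1\le p+c_{\mathrm{hf}},\label{eq:lhf}\\
 \text{each cluster tree has at most $c_{\mathrm{in}}$ exceptional leaves.}
 \label{eq:exc}
\end{gather}
The wave number enters through $K:=\kappa q_0$, for which we consider the
two conditions
\begin{align}
 K&\le c_{\mathrm{geo}}\sqrt[3]{N},\label{eq:res}\\
 K&\le c_{\mathrm{geo}}\sqrt[3]{N/\log N}.\label{eq:overres}
\end{align}
Here \eqref{eq:leaf}, \eqref{eq:depth}, \eqref{eq:lhf}, \eqref{eq:res} and
\eqref{eq:overres} are the assumptions (16), (18), (20), (19) and (25) of
\cite{ow}. Assumption (33) of \cite{ow} asks that all but $c_{\mathrm{in}}$
leaves of each tree are not exceptional and, in addition, belong to a bounded
number of nearfield blocks. It therefore implies \eqref{eq:exc}. Assumption
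(17) of \cite{ow}, that $\diam(T)$ and $\diam(S)$ differ at most by a factor
$c_{\mathrm{un}}$, is dropped.

The constants also depend on the shape of the root boxes. Take the shortest
edge of $T$ and the shortest edge of $S$, let $h$ be the larger of these two
lengths, and set
\begin{equation*}
 \rho:=q_0/h,\qquad\gamma:=1+8\rho\,(1+1/\eta_2).
\end{equation*}
For two cubes of any sizes $\rho=\sqrt3$. In general, $\rho$ is at most the
ratio of diameter to shortest edge for the root box of larger diameter. Such
a dependence is implicit in \cite{ow}, where the proof of Thm.~2 uses the
volume formula of a cube for the source boxes, and in that situation
$\rho\le\sqrt3\,c_{\mathrm{un}}$. Example~\ref{ex:thin} shows that it cannot
be avoided. All $\mathcal{O}$-constants below depend only on $m$, $\eta_2$,
$\rho$, $c_{\mathrm m}$ and the constants in
\eqref{eq:leaf}--\eqref{eq:overres}.

\begin{remark}\label{rem:cost}
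As in \cite[Rem.~1]{ow}, computing, storing and applying a matrix costs
$\mathcal{O}(1)$ per entry. Call $(t,c)$ a \emph{directed box} if $t$ is a
box on some level $\ell$ of either cluster tree and $c\in D^{(\ell)}$.
Alg.~\ref{alg:main} applies at most eight matrices per directed box and at
most one per block. Its remaining work and storage are $\mathcal{O}(1)$ per
point, per directed box and per block.
\end{remark}

\begin{theorem}\label{thm:blocks}
The number of all blocks, admissible or not, satisfies
\begin{equation*}
 \#\mathcal{T}_{T\times S}\le5\gamma^3\,(8^p+pK^3).
\end{equation*}
\end{theorem}

\begin{proof}
The construction of the block tree is symmetric in the two cluster trees, so
we may assume that all edges of $S$ have length at least $h$.

Let $(t,s)$ be a block on level $\ell\ge1$. The parents of $t$ and $s$
contain $m_t$ and $m_s$, have diameters at most $q_{\ell-1}=2q_\ell$, and
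violate \eqref{eq:adm}. Hence
\begin{equation}\label{eq:band}
 |m_t-m_s|\le4q_\ell+\frac{2q_\ell+4\kappa q_\ell^2}{\eta_2}
 \le4\Bigl(1+\frac1{\eta_2}\Bigr)(1+2^{-\ell}K)\,q_\ell.
\end{equation}
In each coordinate, the midpoints of the source boxes on level $\ell$ lie in
an arithmetic progression with step at least $2^{-\ell}h=q_\ell/\rho$. For
fixed $t$, estimate \eqref{eq:band} thus leaves at most
\begin{equation}\label{eq:values}
 1+8\rho\,(1+1/\eta_2)(1+2^{-\ell}K)\le\gamma\,(1+2^{-\ell}K)
\end{equation}
values for each coordinate of $m_s$. There are at most $8^\ell$ boxes $t$, so
level $\ell$ has at most
$\gamma^3(2^\ell+K)^3\le4\gamma^3(8^\ell+K^3)$ blocks. We sum over
$\ell=1,\ldots,p$, add the root, and use
$\sum_{\ell=0}^p8^\ell\le\frac87\,8^p$. \qed
\end{proof}

If $T$ and $S$ are translates of each other, many coupling matrices coincide
and need to be stored only once. Applying the same count to the differences
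$m_t-m_s$ improves the bound $\mathcal{O}(N^{2/3}\log N)$ of
\cite[Thm.~3]{ow}. For non-oscillatory kernels these differences are counted
in \cite[Lem.~5]{henningsen}, and the level with $2^\ell\approx\sqrt K$,
which dominates the sum below, is also singled out in
\cite[Prop.~2.1]{benson}.

\begin{theorem}\label{thm:stored}
If $S$ is a translate of $T$, the number of distinct coupling matrices in
Alg.~\ref{alg:main} satisfies
\begin{equation*}
 N_{\mathrm{SC}}\le10\gamma^3\,(1+p+K^{3/2}).
\end{equation*}
Under \eqref{eq:depth} and \eqref{eq:res} this is $\mathcal{O}(N^{1/2})$.
\end{theorem}

\begin{proof}
The level $\ell$ and the difference $m_t-m_s$ determine the direction of a
block and all $\xi_{t,\nu}-\xi_{s,\mu}$, hence the coupling matrix. On level
$\ell\ge1$ each coordinate of $m_t-m_s$ lies in a fixed arithmetic
progression with fewer than $2^{\ell+1}$ terms and step at least
$q_\ell/\rho$. By \eqref{eq:band}, \eqref{eq:values} and $\gamma\ge2$, it
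takes at most $\gamma(1+a_\ell)$ values, where
$a_\ell:=\min\{2^\ell,2^{-\ell}K\}\le\sqrt K$. The numbers $a_\ell^3$ form
two geometric sequences with ratios $8$ and $1/8$, so their sum is at most
$\frac{16}7K^{3/2}$. The claim follows from
$N_{\mathrm{SC}}\le1+4\gamma^3\sum_{\ell=1}^p(1+a_\ell^3)$. \qed
\end{proof}

We now come to the main result, which contains \cite[Thm.~5]{ow}.

\begin{theorem}\label{thm:main}
Under assumptions \eqref{eq:leaf}--\eqref{eq:exc}, the runtime and the
storage of Alg.~\ref{alg:main} are
\begin{equation*}
 \mathcal{O}(N+K^3\log N),
\end{equation*}
with a constant depending only on $m$, $\eta_2$, $\rho$ and the constants in
these assumptions. In particular, they are $\mathcal{O}(N\log N)$ under
\eqref{eq:res} and $\mathcal{O}(N)$ under \eqref{eq:overres}.
\end{theorem}

\begin{proof}
For $0\le\ell\le p$, assumption \eqref{eq:lhf} gives
\begin{equation*}
 \#D^{(\ell)}\le\max\{1,6\cdot4^{\ell_{\mathrm{hf}}-\ell}\}
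 \le\tfrac32\,4^{c_{\mathrm{hf}}+p-\ell}.
\end{equation*}
So there are at most
$3\sum_{\ell=0}^p8^\ell\,4^{c_{\mathrm{hf}}+p-\ell}
\le6\cdot4^{c_{\mathrm{hf}}}8^p$ directed boxes in the two trees.

Set aside the nearfield matrices $A|_{\hat t\times\hat s}$ for which $t$ or
$s$ is an exceptional leaf. They are disjoint submatrices of $A$ and lie in
the union of at most $c_{\mathrm{in}}n_{\max}$ rows and
$c_{\mathrm{in}}n_{\max}$ columns. Together they have at most
$2c_{\mathrm{in}}n_{\max}N$ entries.

Each dimension of any other matrix in Alg.~\ref{alg:main} is $(m+1)^3$, or
the number of points in a leaf, or the number of points in a box that forms a
nearfield block with a non-exceptional leaf. It is therefore at most
$R:=\max\{(m+1)^3,n_{\max},c_{\mathrm m}n_{\max}\}$, and $R=\mathcal{O}(1)$
by \eqref{eq:leaf}. By Rem.~\ref{rem:cost} and Thm.~\ref{thm:blocks}, the
total cost is at most a constant times
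\begin{equation*}
 R^2\bigl(48\cdot4^{c_{\mathrm{hf}}}8^p+5\gamma^3(8^p+pK^3)\bigr)
 +(1+2c_{\mathrm{in}}n_{\max})N.
\end{equation*}
Finally, \eqref{eq:depth} yields $8^p\le8^{c_{\mathrm{ad}}}N$ and
$p=\mathcal{O}(\log N)$. \qed
\end{proof}

\section{Examples}\label{sec:examples}
The first example shows that the constant in Thm.~\ref{thm:main}, and
likewise the one in \cite[Thm.~5]{ow}, has to depend on the shape of the root
boxes. The second compares Thm.~\ref{thm:stored} with published data.

\begin{example}\label{ex:thin}
For $p\ge1$ let $\varepsilon=2^{-p}/(4\eta_2)$ and
\begin{equation*}
 T=(0,1]\times(0,\varepsilon]^2,\qquad
 d=2^{-p}\diam(T)/\eta_2\ge4\varepsilon,\qquad
 S=T+(0,\varepsilon+d,0).
\end{equation*}
In both root boxes we place one point at the center of each of the $N=8^p$
subboxes of level $p$. We choose $n_{\max}=1$, $\kappa=1/q_0$ and
$\ell_{\mathrm{hf}}=-1$. Then both cluster trees are complete of depth $p$,
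and \eqref{eq:adm} reads $q_\ell\le\eta_2\dist(t,s)$. All pairs on level $p$
have distance at least $d=q_p/\eta_2$ and are admissible. Hence there is no
nearfield, and \eqref{eq:leaf}--\eqref{eq:overres} hold with constants
independent of $p$, as do (17) and (33) of \cite{ow}.

On level $p-1$ there are $32^{p-1}$ pairs $(t,s)$ with the same projection to
the first axis. They satisfy
$\dist(t,s)\le d+3\varepsilon<2d=q_{p-1}/\eta_2$, so they and all their
ancestors are inadmissible. Each of them is thus a block with $64$ children
in $\mathcal{L}^+_{T\times S}$, and Alg.~\ref{alg:main} performs at least
$2N^{5/3}$ multiplications with coupling matrices.
\end{example}

\begin{example}
The experiments in \cite[Sect.~4]{ow} use $N=8^k$ grid points in a cube and a
wave number proportional to $N^{1/3}$, so Thm.~\ref{thm:stored} applies.
Table~\ref{tab:stored} lists the values of $N_{\mathrm{SC}}$ reported there.
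While $N$ grows by a factor of $4096$, the quotient
$N_{\mathrm{SC}}/\sqrt N$ stays between $1.7$ and $3.2$, which is consistent
with the bound $\mathcal{O}(N^{1/2})$.
\end{example}

\begin{table}[ht]
\caption{Numbers of stored coupling matrices from \cite[Table~1]{ow} for
$N=8^k$.}\label{tab:stored}
\centering
\setlength{\tabcolsep}{8pt}
\begin{tabular}{l|rrrrr}
$k$ & 5 & 6 & 7 & 8 & 9\\ \hline
$N_{\mathrm{SC}}$ & 316 & 1522 & 4554 & 9824 & 32036\\
$N_{\mathrm{SC}}/\sqrt N$ & 1.75 & 2.97 & 3.14 & 2.40 & 2.77
\end{tabular}
\end{table}

\end{document}
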